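# Structured Optimal Control With Few Messages: Sharp Rates for Chain and Band Structures

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how many real numbers the subcontrollers of a network must exchange to come within a factor $1+\varepsilon$ of the $\mathcal H_\infty$ performance of a structured controller with unlimited communication. The network and its subsystems are assumed stable. Neighbors interact through $r$ signals, and the gains to and from those signals are assumed bounded. For the chain structure, where information travels one way, the worst-case requirement is $\Theta(r/\varepsilon)$ numbers per link and time step. For the band structure on graphs of polynomial growth, where information travels both ways, it is $r\exp(\Theta(\varepsilon^{-1/2}))$. Neither bound depends on the number of subsystems, their orders, or the number of sensors and actuators. The upper bounds concern the time-averaged rate and are attained by periodic linear controllers. The lower bounds hold for two subsystems, at every sufficiently late time step, and even for nonlinear controllers with continuous messages.

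**Index Terms**—Communication rate, distributed control, $\mathcal H_\infty$ control, structure.

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $\Vert\cdot\Vert$ | Euclidean or $\ell_2$ norm, or the induced norm (the $\mathcal H_\infty$ norm for time-invariant systems). |
| $\Vert\cdot\Vert_F$ | Frobenius norm. |
| $X^T$, $X^*$ | Transpose and conjugate transpose. |
| $X(a)$ | Quadratic form $\langle a,Xa\rangle$ of a symmetric matrix. |
| $\lambda$ | One-step delay. |
| $C$, $C_\nu$ | Constants that are absolute, or depend only on the subscripts. They may change from line to line. |
| $O(x)$ | In Section V, an operator of norm at most $Cx$. |
| $\mathbb E$ | Expectation. |

## I. INTRODUCTION

A structured controller is designed as a single operator $K$, but it runs as a collection of subcontrollers that send each other messages. Qi, Salapaka, Voulgaris, and Khammash [1] showed that for chain, band, and several other structures the design of $K$ is a convex problem in the Youla–Kucera parameter (see also [2]). They observed that $K$ does not determine the messages, and they left open what information the subcontrollers should exchange [1, Sec. II-D].

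The obvious implementation relays every measurement to every node that may use it. Its load on a link grows with the number of sensors, even if the two subsystems joined by that link touch through one physical variable. We ask whether the load needed for nearly optimal performance is governed instead by the number $r$ of signals through which neighbors interact.

Implementation over a given graph is studied in [3]–[6], with emphasis on realizability, internal stability, and link noise. The dissipativity method of [7] gives controllers whose links carry a fixed multiple of $r$ signals, but its conditions are only sufficient. For linear-quadratic regulation, [8] and [9] bound how far information must travel. This removes the dependence on the size of the network, though not on the size of the subsystems. Low-rank coordination is optimal for certain problems with identical agents [10], and Riccati solutions can have off-diagonal blocks of low numerical rank under spectral assumptions [11]. Counting real-valued messages goes back to [12], and [13] relates the count to a rank in finite-horizon control. We know of no earlier worst-case law relating message rate to distance from the structured $\mathcal H_\infty$ optimum.

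This paper obtains such a law for stable networks of stable subsystems with bounded interaction gains. Suppose each link carries $k$ numbers per step on average, with $k/r$ large. The worst-case relative loss is of order $r/k$ for the chain structure. It is of order $1/\log^2(k/r)$ for the band structure on graphs of polynomial growth. The physical interface therefore does govern the load. However, two structures that are equally convex to design differ exponentially in the communication needed to approach their optima.

The chain result rests on a low-rank approximation of a monotone family of quadratic forms attached to each link. The band result rests on a causal cutoff that reduces each subsystem to a few signals at a second-order cost in performance. The tools we borrow are Arveson's distance formula [14], the iteration of Rubio de Francia [15] as it is used to build analytic cutoffs [16], Kato's estimate for fractional powers [17], and the IMS localization idea [18].

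Section II describes the structures and states the results. Section III reduces the synthesis to a finite-horizon problem, which Sections IV and V solve for the two structures. Section VI gives the examples that establish the lower bounds. Section VII concludes, and the Appendix contains two technical proofs.

## II. SYSTEM STRUCTURES AND MAIN RESULTS

### A. Chain and Band Structures

The subsystems occupy the nodes $1,\dots,N$ of a connected graph. Subsystem $i$ is a stable, causal, finite-dimensional, linear time-invariant (LTI) discrete-time system

$$\zeta_i=H_i\xi_i+U_iu_i,\qquad y_i=V_i\xi_i+L_iu_i,\qquad \xi_i=(w_i,a_i),\quad \zeta_i=(z_i,v_i),\tag{1}$$

with $L_i$ strictly causal. The disturbance $w_i$, regulated output $z_i$, control $u_i$, and measurement $y_i$ have arbitrary dimensions. The interaction signals $a_i=(a_{ij})$ and $v_i=(v_{ij})$ have $r$ components for each neighbor $j$, and

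$$a_{ij}=\lambda v_{ji}+e_{ij}.\tag{2}$$

The test input $e$ is zero in operation. The network is assumed internally stable when $u=0$. We write $[G_{kl}]$ for its map from $(w,u)$ to $(z,y)$, and $\Phi$ for the closed-loop map from $w$ to $z$.

*Chain Structure:* The graph is a path. Interaction signals and messages travel only from $i$ to $i+1$.

*Band Structure:* Both may travel in either direction along every edge. The graph has *growth exponent* $\nu\ge1$, meaning that every ball of integer radius $\rho$ has at most $(2\rho+1)^\nu$ nodes. The path considered in [1] has $\nu=1$, and a planar grid has $\nu=2$.

The *interaction gain* of the network, in open or closed loop, is the largest norm of the three maps $w\mapsto v$, $e\mapsto z$, and $e\mapsto v$. The interaction gain of an isolated subsystem is defined in the same way from $H_i$, with $a_i$ in place of $e$.

### B. Controllers and Their Rates

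A causal linear controller $K$ is *admissible* if it meets the following conditions:

- $K_{ij}$ has delay at least $\operatorname{dist}(i,j)$;
- in the chain structure, $K_{ij}=0$ for $j>i$;
- $Q=K(I-G_{22}K)^{-1}$ is bounded on $\ell_2$.

Every stabilizing LTI controller with the required structure is admissible.

A *networked controller* has one subcontroller at each node. At time $t$, subcontroller $i$ receives $y_i(t)$ and the messages sent to it at time $t-1$. It then produces $u_i(t)$ and sends $k_{ij}(t)$ real numbers to each permitted neighbor $j$. The schedule $k_{ij}(t)$ is fixed in advance. The *rate* is

$$\max_{i,j}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}k_{ij}(t).$$

By a *periodic controller* we mean a linear, finite-dimensional, periodically time-varying networked controller that stabilizes the network internally.

### C. Main Results

Let $0<\varepsilon\le1$ and $\kappa\ge1$. The performance of the benchmark controller $K$ is normalized to one.

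**Theorem 2.1:** In the chain structure, let $K$ be admissible, with $\|\Phi\|\le1$ and closed-loop interaction gain at most $\kappa$. Then there is a periodic controller with $\|\Phi\|\le1+\varepsilon$ and rate at most

$$51\,r\kappa^2/\varepsilon .$$

**Theorem 2.2:** In the band structure with growth exponent $\nu$, let $K$ be admissible with $\|\Phi\|\le1$. Suppose that the isolated subsystems, the open loop, and the closed loop have interaction gains at most $\kappa$. Then there is a periodic controller with $\|\Phi\|\le1+\varepsilon$ and rate at most

$$C_\nu\, r\,(\kappa/\varepsilon)^{12\nu+36}\exp\!\big(C/\sqrt\varepsilon\big).$$

**Theorem 2.3:** Let $r\ge1$ and $\varepsilon\le1/144$. For each structure there are a network of two finite impulse response (FIR) subsystems and an admissible FIR controller, with $\|\Phi\|\le1$ and all interaction gains at most $\sqrt2$, such that the following holds. Every networked controller, linear or not, whose messages depend continuously on the measurements and which achieves $\|z\|\le(1+\varepsilon)\|w\|$ for all $w\in\ell_2$ satisfies, for all sufficiently large $t$,

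$$k_{12}(t)\ge r\lfloor 1/(6\varepsilon)\rfloor\quad\text{(chain)},\qquad k_{12}(t)\ge r\,2^{1/(6\sqrt\varepsilon)-3}\quad\text{(band)}.$$

For fixed $\kappa\ge\sqrt2$ and $\nu$, the worst-case rates as $\varepsilon\to0$ are therefore $\Theta(r/\varepsilon)$ and $r\exp(\Theta(\varepsilon^{-1/2}))$.

## III. CONTROLLER PARAMETERIZATION AND AN AUXILIARY PROBLEM

The operator $G_{22}$ is strictly causal and has the structure imposed on $K$. That structure is closed under sums and products, so $Q$ has it too, as in [1]. The control law and the closed loop are

$$u=Q\tilde y,\qquad \tilde y=y-G_{22}u,\qquad \Phi=G_{11}+G_{12}QG_{21}.\tag{3}$$

The subcontrollers can compute $\tilde y$ by running a copy of the network driven by $u$, at a cost of $r$ numbers per link and step. This is the internal model implementation [6].

### A. Auxiliary Problem

Put $\gamma^2=1+2\varepsilon$ and $\delta=\varepsilon/(4\kappa^2)$. The closed loop with $K$ satisfies

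$$\|z\|^2\le(1+\varepsilon)\|w\|^2+\frac{2\kappa^2}{\varepsilon}\|e\|^2,\qquad \delta\|v\|^2\le\frac\varepsilon2\big(\|w\|^2+\|e\|^2\big).$$

Hence, with a uniform margin,

$$\|z\|^2+\delta\|v\|^2<\gamma^2\|w\|^2+\delta^{-1}\|e\|^2\qquad\text{for }(w,e)\ne0.\tag{4}$$

We regularize the plant by appending $\beta u_i$ to $z_i$ and adding $\beta n_i$ to $y_i$, where $n_i$ is appended to $w_i$. Since $Q$ is bounded, (4) persists for small $\beta>0$. The open-loop and isolated interaction gains do not change, and the original $\Phi$ is a block of the new one. We work with the regularized plant through Section V.

Next, restrict all signals to the times $0,\dots,T-1$. By causality, (4) and the gain bounds still hold, and all operators become finite matrices. The *auxiliary problem* is to find a parameter $Q_T$ on this horizon that performs well and can be computed from $\tilde y$ with few messages.

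### B. Relationship Between the Original and the Auxiliary Problem

**Lemma 3.1:** Suppose that for every even $T$ some $Q_T$ achieves $\|\Phi\|\le\gamma'$ on the horizon $T$ and is computed by linear subcontrollers that send at most $kT$ numbers over each link. Then for every $\gamma''>\gamma'$ there is a periodic controller with $\|\Phi\|\le\gamma''$ and rate at most $2k+r$.

*Proof:* The block of $\Phi$ from $n$ to $\beta u$ is $\beta^2Q_T$. Thus $\|Q_T\|\le\gamma'/\beta^2$ for all $T$.

For $j\in\mathbb Z$, let $\chi_j(t)=\sin(\pi(t-jT/2)/T)$ on the window $jT/2\le t<jT/2+T$, and let it be zero elsewhere. Then $\sum_j\chi_j^2=1$, so $\mathcal Xx=(\chi_jx)_j$ is an isometry on $\ell_2(\mathbb Z)$. Let $Q^j$ be $Q_T$ shifted to window $j$, and set $Q'=\mathcal X^*(\bigoplus_jQ^j)\mathcal X$.

The vector $(\chi_j(t))_j$ moves by at most $\pi/T$ per step. Let $G$ be stable and LTI with impulse response $g$, acting componentwise on direct sums. Then $\mathcal XG-G\mathcal X$ and $G\mathcal X^*-\mathcal X^*G$ have norms at most $(\pi/T)\sum_tt\|g(t)\|$. Consequently

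$$G_{11}+G_{12}Q'G_{21}-\mathcal X^*\Big(\bigoplus_j\big(G_{11}+G_{12}Q^jG_{21}\big)\Big)\mathcal X\to0$$

in norm as $T\to\infty$. The $j$th summand, compressed to window $j$, is the finite-horizon closed loop. So $Q'$ achieves $\gamma''$ for large $T$.

A new window starts every $T/2$ steps, which gives rate $2k$, and the internal model adds $r$. Internal stability holds because the network is stable, $\tilde y$ does not depend on $u$, and the memory of each window is erased when the window ends. ∎

### C. Causal Completion

The next lemma is a quadratic-form version of the distance formula of [14].

**Lemma 3.2:** Let $\mathcal W_1\subset\dots\subset\mathcal W_n=\mathcal W$ and $\mathcal U_1\subset\dots\subset\mathcal U_n=\mathcal U$ be finite-dimensional real spaces, and let $F$ be a quadratic form on $\mathcal W\oplus\mathcal U$. Suppose that for each $t$ there is a linear $J_t:\mathcal W_t\to\mathcal U_t$ with $F(x,J_tx)<0$ for $x\neq0$. Then there is one linear $J:\mathcal W\to\mathcal U$ with $J\mathcal W_t\subset\mathcal U_t$ for all $t$ and $F(x,Jx)<0$ for $x\ne0$.

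*Proof:* See the Appendix.

## IV. PROBLEM SOLUTION FOR THE CHAIN STRUCTURE

### A. A Monotone Family on Each Link

Link $i$ joins node $i$ to node $i+1$. Write $b_i=\lambda v_i$, so that $a_{i+1}=b_i+e_i$. Implement $K$ by relaying all measurements. The message arriving over link $i$ is then $m_i=\lambda(y_i,m_{i-1})$, with arrival times $1,\dots,T-1$.

Add a disturbance $f_i$ to each $m_i$. By (4) and finite dimensionality, for large $\Lambda$ the sum over $i$ of

$$c_i=\|z_i\|^2+\delta\|b_i\|^2-\gamma^2\|w_i\|^2-\delta^{-1}\|e_i\|^2-\Lambda\|f_i\|^2$$

is negative definite in $(w,e,f)$. Terms for nonexistent links are omitted throughout.

Let $\Pi_i(a,m)$ be the maximum of $\sum_{j>i}c_j$ over $(w_j,e_j,f_j)_{j>i}$ when node $i+1$ receives $(a,m)$. This is a nonnegative quadratic form. Setting the upstream inputs to zero and $(e_i,f_i)=(a,0)$ shows that $\Pi_i(a,0)<\delta^{-1}\|a\|^2$ for $a\ne0$. If node $i$ with its subcontroller maps $(w,a,m)$ to $(z,b,m')$, then for every $e$

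$$\|z\|^2+\delta\|b\|^2-\delta^{-1}\|e\|^2+\Pi_i(b+e,m')\le\gamma^2\|w\|^2+\Pi_{i-1}(a,m).\tag{5}$$

Define $rT\times rT$ matrices by

$$X_{i,t}(a)=\min\{\Pi_i(a,m):\ m(s)=0\text{ for }s\le t\}.$$

They are nondecreasing in $t$, constant for $t\le0$ and for $t\ge T-1$, and satisfy $0\le X_{i,t}<\delta^{-1}I$. For such a matrix put $X^+=\delta I+X(I-\delta X)^{-1}$, so that

$$X^+(b)=\delta\|b\|^2+\max_e\big[X(b+e)-\delta^{-1}\|e\|^2\big].\tag{6}$$

**Lemma 4.1:** For each link there are a matrix $Y_0$ and at most $6rT/\delta$ linear functionals $\ell_j$, with times $1\le t_j\le T-1$, such that

$$Y_t(a):=Y_0(a)+\sum_{t_j\le t}\ell_j(a)^2$$

satisfies $X_t<Y_t\le X_t^+$ for all $t$.

*Proof:* Let $h(X)=I-(I+X)^{-1}$. This map and its inverse preserve order and the rank of differences. For a scalar $0\le x<1/\delta$, with $\tilde x=x/(1-\delta x)$,

$$h(x^+)-h(x)=\frac{\delta(1+x\tilde x)}{(1+x)(1+\delta+\tilde x)}\ge\frac\delta6 .$$

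Indeed $\delta\le1/4$, so the denominator is at most $6$ if $x\le1$ and at most $5x\tilde x$ if $x\ge1$.

Set $B_0=h(X_0)$. Obtain $B_t$ by adding to $B_{t-1}$ the part of the spectral decomposition of $h(X_t)-B_{t-1}$ with eigenvalues at least $\delta/6$. By induction, $0\le h(X_t)-B_t<(\delta/6)I$. Each unit of rank added raises the trace by at least $\delta/6$, and $\operatorname{tr}B_t\le rT$. The ranks of the increments therefore sum to at most $6rT/\delta$.

Since $h(X_t)<B_t+(\delta/6)I\le h(X_t^+)$, we may take $Y_t=h^{-1}(B_t+(\delta/6)I)$ and write its increments as sums of squares. ∎

### B. Proof of Theorem 2.1

On link $i$ we send one number $\mu_j$ for each functional $\ell_j$, to arrive at time $t_j$. Define

$$\Pi_i'(a,\mu)=Y_{i,0}(a)+\sum_j\big(\mu_j-\ell_j(a)\big)^2 .$$

Fix $\gamma<\gamma'<1+\varepsilon$ and consider node $i$. Let $\mathcal W$ be the space of its inputs $(w,a,\mu)$ and $\mathcal U$ the space of its decisions $(u,\mu')$. Here $\mu'_j,\ell'_j,t'_j$ refer to the outgoing link. With $z$ and $b$ given by (1), set

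$$F=\|z\|^2+\Pi_i'(b,\mu')-\gamma'^2\|w\|^2-\Pi_{i-1}'(a,\mu).$$

For $-1\le t\le T-1$, define nested subspaces as follows:

- $\mathcal W_t$: the signal $V_i(w,a)$ vanishes through time $t$, and $\mu_j=0$ for $t_j\le t$;
- $\mathcal U_t$: the signal $u$ vanishes through time $t$, and $\mu_j'=0$ for $t_j'\le t+1$.

Given $(w,a,\mu)\in\mathcal W_t$, choose $m$, linearly in $a$, attaining the minimum that defines $X_{i-1,t}(a)$. Run node $i$ with the original subcontroller on $(w,a,m)$. Then $u$ vanishes through time $t$ and $m'$ through time $t+1$. Put $\mu_j'=\ell_j'(b)$ for $t'_j>t+1$ and $\mu'_j=0$ otherwise. This defines a linear map $J_t:\mathcal W_t\to\mathcal U_t$. By (5), (6), and Lemma 4.1,

$$\|z\|^2+\Pi'_i(b,\mu')=\|z\|^2+Y_{i,t+1}(b)\le\gamma^2\|w\|^2+X_{i-1,t}(a).$$

Therefore

$$F\le-(\gamma'^2-\gamma^2)\|w\|^2-(Y_{i-1,t}-X_{i-1,t})(a)-\sum_{t_j>t}\big(\mu_j-\ell_j(a)\big)^2,$$

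which is negative unless $(w,a,\mu)=0$.

Lemma 3.2, with the indices reversed, gives one map $J$ with $F\le0$ on its graph. The inclusions $J\mathcal W_t\subset\mathcal U_t$ say that the decisions at time $t$ depend only on the messages received so far and on $V_i\xi_i=y_i-L_iu_i$ through time $t$. So $J$ defines a valid subcontroller.

Now sum the inequalities $F\le0$ over the nodes, with $e=0$. The forms $\Pi_i'$ cancel, leaving $\|z\|\le\gamma'\|w\|$.

The parameter $Q_T$ of this controller is computed by running it in feedback with a copy of the network. Lemma 3.1 thus applies with $k=6r/\delta+r$. It yields the rate $48r\kappa^2/\varepsilon+3r\le51r\kappa^2/\varepsilon$. ∎

*Remark:* The form $\Pi'_i$ shows what is exchanged. Each message $\mu_j$ serves as an estimate of one functional $\ell_j$ of the whole trajectory, past and future, of the physical signal on the same link.

## V. PROBLEM SOLUTION FOR THE BAND STRUCTURE

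### A. A Matrix Inequality for the Closed Loop

Let $H,U,V$ be the block diagonal operators formed from (1). Write (2) as $\xi=(w,e)+D\zeta$, where the contraction $D$ delays the $v$ components and routes them to the $a$ components. Let $q=(I-DH)^{-1}(w,e)$ be the value that $\xi$ takes when $u=0$. Then $\tilde y=Vq$ and

$$(I-HD)\zeta=(H-HDH+\Theta)q,\qquad\Theta=UQV.$$

For $p$ in the space of $\zeta$, define $s$ by $(I-HD)^Tp=(p_z,s)$. Likewise $(I-DH)q=(q_w,e)$. Consider the quadratic forms

$$\begin{aligned}\Omega(p,q)&=\delta^{-1}\big(\|s\|^2+\|e\|^2\big)+2\langle H^Tp,DHq\rangle,\\ R_\Theta(p,q)&=\|p_z\|^2+\gamma^2\|q_w\|^2-2\langle p,(H+\Theta)q\rangle+\Omega(p,q).\end{aligned}\tag{7}$$

In terms of the closed-loop response $(z,v)$ to $(w,e)$,

$$R_\Theta=\|p_z\|^2+\delta^{-1}\|s\|^2+\gamma^2\|w\|^2+\delta^{-1}\|e\|^2-2\langle p_z,z\rangle-2\langle s,v\rangle.\tag{8}$$

By (4), the given controller has $R:=R_\Theta\ge0$.

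Partition these matrices by nodes. The subscripts "dg" and "off" denote the block diagonal part and the remainder. Let $\mathcal K_i$ be the orthogonal complement of the kernel of

$$(p_i,q_i)\mapsto\big((p_i)_v,\ (H_i^Tp_i)_a,\ (q_i)_a,\ (H_iq_i)_v\big).$$

This map has norm at most $2\kappa$, and $\dim\mathcal K_i\le4\cdot3^\nu rT$. Let $P_i$ be the orthogonal projection on $\mathcal K_i$. Put $P=\bigoplus_i P_i$ and $b=\kappa^2/\delta$. Three facts will be used.

1. $\Omega=P\Omega P$, $\|\Omega\|\le Cb$, and $\Omega$ couples only neighbors.
2. $\|R\|\le Cb$ and $\|\Theta_{\rm off}\|\le Cb$.
3. The matrix $A_i=(I-P_i)R_{ii}(I-P_i)$ has norm at most $1+\gamma^2\le4$. The symmetric matrix $R_{ii}-A_i$ has its range in $\mathcal K_i'=\mathcal K_i+R_{ii}\mathcal K_i$.

Fact 1 is read from (7). The norm of a positive semidefinite matrix in $(p,q)$ is at most the sum of the norms of its two diagonal blocks, and those blocks do not contain $H+\Theta$. This bounds $R$ and $A_i$. The bound on $\Theta_{\rm off}$ follows because $R_{\rm off}-\Omega_{\rm off}$ is the form $-2\langle p,\Theta_{\rm off}q\rangle$. Finally, $R_{ii}-A_i=P_iR_{ii}+(I-P_i)R_{ii}P_i$.

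### B. A Causal Cutoff

Consider a direct sum of two Euclidean spaces with a nested family of subspaces in each. Call an operator on its complexification *triangular* if it preserves both summands and all these subspaces.

**Lemma 5.1:** Let $A$ be symmetric with $\|A\|\le4$, let $P'$ be an orthogonal projection of rank $n\ge1$, and let $d\ge1$ and $0<\eta\le1$. There is a random triangular operator $\Gamma$, with real mean $\bar\Gamma$, such that

- (a) $\mathbb E\|\Gamma\|^2\le C$;
- (b) $\mathbb E\|(\Gamma-I)P'\|^2+\mathbb E\|(\Gamma^*-I)P'\|^2\le C\eta^2$;
- (c) $\|\mathbb E\,\Gamma A\Gamma^*-A\|\le C/d^2$;
- (d) $\|\bar\Gamma\|_F^2\le Cn\eta^{-4}\exp(8d)$.

Given $n_c$ such matrices $A$, one $\Gamma$ serves for all of them, with $Cn_c/d^2$ in (c).

*Proof:* See the Appendix.

None of these bounds involves the dimension of the space. The tradeoff between (c) and (d) produces the exponent $\varepsilon^{-1/2}$.

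Apply the lemma independently at each node, with $A=A_i$ and $P'$ the projection on $\mathcal K'_i$. In the space of $p_i$, use the subspaces $U_i\{u:u\text{ vanishes before time }t\}$. In the space of $q_i$, use

$$\mathcal Y_{i,t}=V_i^T\{y:y\text{ vanishes after time }t\}.$$

Let $\Gamma=\bigoplus_i\Gamma_i$. Independence gives

$$0\le\mathbb E\,\Gamma R\Gamma^*=\bigoplus_i\mathbb E\,\Gamma_iR_{ii}\Gamma_i^*+\bar\Gamma R_{\rm off}\bar\Gamma^T .$$

By (b) and Facts 1–3, this operation changes $R_{ii}-A_i$ and $\Omega_{\rm off}$ by $O(b\eta)$.

The change in $A_i$ is $\mathcal E_i=\mathbb E\,\Gamma_iA_i\Gamma_i^*-A_i$, which has norm at most $C/d^2$. Since $A_iP_i=0$, we also have $\mathcal E_iP_i=\mathbb E\,\Gamma_iA_i(\Gamma_i^*-I)P_i=O(\eta)$. Hence

$$\mathcal E_i\le Cd^{-2}(I-P_i)+C\eta I .$$

Moreover, $I-P$ is dominated by the projection on the coordinates $(p_z,q_w)$.

Let $\bar\Gamma^p$ and $\bar\Gamma^q$ be the two parts of $\bar\Gamma$. We conclude that

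$$R_{\Theta'}(p,q)+\frac C{d^2}\big(\|p_z\|^2+\|q_w\|^2\big)+C_\nu b\eta\big(\|p\|^2+\|q\|^2\big)\ge0\tag{9}$$

for $\Theta'=\Theta_{\rm dg}+\bar\Gamma^p\Theta_{\rm off}(\bar\Gamma^q)^T$. We now modify $\Theta'$ twice, keeping (9) with a larger $C_\nu$.

### C. Selecting the Messages

Fix a node $j$. Write $E=\bar\Gamma_j^q$ and $\mathcal Y_t=\mathcal Y_{j,t}$, and let $P_{\mathcal S}$ denote the orthogonal projection on a subspace $\mathcal S$. Start from $\mathcal T_{-1}=\{0\}$. Obtain $\mathcal T_t$ by adjoining to $\mathcal T_{t-1}$ the left singular vectors of

$$(I-P_{\mathcal T_{t-1}})EP_{\mathcal Y_t}$$

with singular values above $\eta$. Then $\|(I-P_{\mathcal T_t})EP_{\mathcal Y_t}\|\le\eta$, and $\mathcal T_t\subset\mathcal Y_t$ because $E$ preserves $\mathcal Y_t$.

The adjoined vectors $x$ are orthonormal and satisfy $\|E^Tx\|>\eta$. By (d), their number is at most

$$\|E\|_F^2/\eta^2\le C_\nu rT\eta^{-6}\exp(8d).\tag{10}$$

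Append the whole space to both families $\mathcal Y_t$ and $\mathcal T_t$. Apply Lemma 3.2 with $F(x,u)=\|Ex-u\|^2-4\eta^2\|x\|^2$ and $J_t=P_{\mathcal T_t}E$. This gives $E_j'$ with $\|E_j'-E\|\le2\eta$ and $E_j'\mathcal Y_t\subset\mathcal T_t$. Replacing $\bar\Gamma^q$ by $\bigoplus_jE_j'$ changes $\Theta'$ by $O(b\eta)$, so (9) persists.

At time $t$, node $j$ broadcasts $\langle x,q_j\rangle$ for each vector $x$ adjoined at step $t$. It can compute these numbers from $\tilde y_j$ through time $t$, because $x\in\mathcal Y_t$. Since $E_j'\mathcal Y_t\subset\mathcal T_t$, the broadcasts through time $t$ determine

$$\hat y_j=V_jE_j'^Tq_j$$

through time $t$.

### D. Limiting the Range of the Messages

We use a standard construction from coarse geometry [19]. Choose an integer $\rho\le C_\nu\eta^{-2}$ with $\exp(-\eta\rho)(2\rho+1)^{\nu/2}\le1/2$. Define vectors $g_i\in\mathbb R^N$ by

$$g_i(l)=\max\{\exp(-\eta\operatorname{dist}(i,l))-\exp(-\eta\rho),\,0\}.$$

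Then $\|g_i\|\ge1/2$. If $i$ and $j$ are neighbors, $g_i-g_j$ is supported in a ball of radius $\rho$, and

$$|g_i(l)-g_j(l)|\le\eta\big(g_i(l)+g_j(l)+\exp(-\eta\rho)\big).$$

Hence $\|g_i-g_j\|\le3\eta\max(\|g_i\|,\|g_j\|)$.

Let $[\varphi_{ij}]$ be the Gram matrix of the normalized vectors $g_i$. It has unit diagonal, vanishes for $\operatorname{dist}(i,j)\ge2\rho$, and satisfies $|1-\varphi_{ij}|\le C\eta$ for neighbors.

Multiply the $(i,j)$ block of (9) by $\varphi_{ij}$. Positivity is preserved by the Schur product theorem, and the diagonal blocks do not change. By Fact 1, $\Omega$ changes by at most $C_\nu b\eta$ in norm. Thus (9) holds for

$$\Theta'_{ii}=\Theta_{ii},\qquad\Theta'_{ij}=\varphi_{ij}\bar\Gamma_i^p\Theta_{ij}E_j'^T\quad(i\ne j).\tag{11}$$

### E. Proof of Theorem 2.2

The regularization makes $U_i$ injective, so triangularity gives $\bar\Gamma_i^pU_i=U_iF_i$ with $F_i$ causal. Therefore (11) equals $UQ_TV$, where $Q_T$ is the law

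$$u_i=Q_{ii}\tilde y_i+\sum_{j\ne i}\varphi_{ij}F_iQ_{ij}\hat y_j .\tag{12}$$

The block $Q_{ij}$ has delay at least $\operatorname{dist}(i,j)$. So (12) is implemented by forwarding each broadcast along shortest paths up to distance $2\rho$. A link carries the broadcasts of at most $(4\rho+1)^\nu$ nodes. By (10), it carries at most $kT$ numbers, where

$$k=C_\nu r\eta^{-2\nu-6}\exp(8d).$$

To bound the new closed loop $\Phi'$, take any $w$ and any $x$ in the space of $z$. Set

$$q=(I-DH)^{-1}(w,0),\qquad p=(I-HD)^{-T}(x,0),$$

so that $e=s=0$. Let $\Psi=(I-HD)^{-1}H$ be the open-loop map. Then $q=(w,0)+D\Psi(w,0)$ and $p=(x,0)+D^T\Psi^T(x,0)$. The open-loop interaction gain gives $\|q\|\le2\kappa\|w\|$ and $\|p\|\le2\kappa\|x\|$. By (8) and (9),

$$2\langle x,\Phi'w\rangle\le(1+\alpha)\|x\|^2+(\gamma^2+\alpha)\|w\|^2,\qquad\alpha=Cd^{-2}+C_\nu b\kappa^2\eta .$$

Choose $d=C/\sqrt\varepsilon$ and $\eta=\varepsilon^2/(C_\nu\kappa^6)$ so that $\alpha\le\varepsilon$. Then

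$$\|\Phi'\|^2\le(1+\varepsilon)(1+3\varepsilon)<(1+2\varepsilon)^2.$$

Applying Lemma 3.1 and replacing $\varepsilon$ by $\varepsilon/2$ proves the theorem. ∎

### F. Multiple Criteria

**Corollary 5.1:** Let $\Phi^1,\dots,\Phi^{n_c}$ be the closed-loop maps between selected components of $w$ and $z$. In Theorem 2.2, replace the hypothesis $\|\Phi\|\le1$ by $\|\Phi\|\le\kappa$ and $\|\Phi^c\|\le1$ for all $c$. Then one periodic controller achieves $\|\Phi^c\|\le1+\varepsilon$ for all $c$, at rate at most $r\exp(C_{\nu,n_c}\kappa/\varepsilon)$.

*Proof:* For each $c$, derive (4) with $2\kappa$ in place of $\kappa$, grouping the unselected components of $z$ with $v$ and those of $w$ with $e$. Append the regularizing signals to every criterion. We obtain forms $R^c\ge0$ that differ from (7) only in giving weight $\delta^{-1}$ to the unselected components of $p_z$ and $q_w$.

Facts 1 and 2 are unchanged, and now $\|A_i^c\|\le2/\delta$. Apply Lemma 5.1 to the matrices $\delta A_i^c$ and the projection on $\mathcal K_i+\sum_cR_{ii}^c\mathcal K_i$. The law (12) is then the same for all $c$, and (9) holds for each $c$ with $Cn_c/(\delta d^2)$ in place of $C/d^2$.

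Take $d=C_{n_c}\kappa/\varepsilon$, and repeat Section V-E with $x$ and $w$ supported on the selected components. The proof of Lemma 3.1 applies to each block $\Phi^c$ with the same controller. ∎

## VI. LOWER BOUNDS FROM TWO-NODE EXAMPLES

### A. Staged Estimation Problems

Let $\Xi$ be a matrix in which every row and column belongs to node 1 or node 2. Row $k$ has a *stage* $m_k$ and column $j$ has a stage $n_j$, both nonnegative integers. Assume that $\Xi_{12}=0$ and that $\Xi_{21}=cb^T$ for vectors $b$ and $c$. Define an FIR plant by

$$y_j(t)=w_j(t-2n_j-2),\qquad z_k(t)=\big(\Xi w(t-2m_k-1)\big)_k+u_k(t).\tag{13}$$

Only the scalar $v=b^Tw^{(1)}$ passes between the nodes, where $w^{(1)}$ collects the disturbances at node 1. This signal does not depend on $u$, and $e$ is not measured. All interaction gains are therefore at most $\max(\|b\|,\|c\|)$. We use $r$ uncoupled copies of (13).

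Let $\Xi^{(l)}$ be the submatrix formed by the rows of stage at most $l$ and the columns of stage at least $l$. Call $l$ *$g$-critical* if there is a unit vector $x^l$ with two properties:

- It is supported on node 1 columns of stage at least $l$ and node 2 columns of stage at least $l+1$.
- The restriction of $\Xi x^l$ to node 1 rows of stage at most $l$ and node 2 rows of stage at most $l+1$ has norm at least $g$.

**Lemma 6.1:**

1. If $\|\Xi^{(l)}\|\le1$ for all $l$, then a strictly causal FIR controller achieves $\|\Phi\|\le1$.
2. If there are $n$ $g$-critical stages, every networked controller with continuous messages and gain below $g$ has $k_{12}(t)\ge rn$ for all large $t$.

*Proof:* For part 1, apply Lemma 3.2 to the column spaces of stage at least $l$ and the row spaces of stage above $l$. Use the form $\|\Xi x+u\|^2-g_0^2\|x\|^2$ with $g_0>1$, and let $J_l$ cancel the rows of stage above $l$. Letting $g_0\downarrow1$, compactness gives a matrix $J$ with $\|\Xi+J\|\le1$ and $J_{kj}=0$ unless $n_j<m_k$. The required controller is

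$$u_k(t)=\sum_jJ_{kj}\,y_j\big(t-2(m_k-n_j)+1\big).$$

For part 2, fix $t$ with $t\ge2l+2$ for all critical $l$. For a unit vector $\alpha\in\mathbb R^{rn}$, let $w^\alpha$ equal $\alpha_{l,i}x^l$ in copy $i$ at time $t-2l-2$, for each critical $l$, and zero otherwise. Then $\|w^\alpha\|=1$.

The measurements vanish before time $t$ at node 1 and before time $t+2$ at node 2. The outputs selected in the definition of criticality occur by time $t-1$ at node 1 and by time $t+1$ at node 2. The controls entering those outputs thus depend on $\alpha$ only through the message sent from node 1 to node 2 at time $t$.

If $k_{12}(t)<rn$, the Borsuk–Ulam theorem gives an $\alpha$ for which $w^\alpha$ and $w^{-\alpha}$ produce the same message. Different pairs $(l,i)$ select disjoint output coordinates, so $\|z^\alpha-z^{-\alpha}\|\ge2g$. One of the two outputs has norm at least $g$, a contradiction. ∎

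### B. Proof of Theorem 2.3 for the Chain Structure

Let $n=\lfloor1/(6\varepsilon)\rfloor$. Node 1 has one column at each stage $0,\dots,2n-1$, and node 2 has one row at each stage $0,\dots,n$. There are no other rows or columns, so the controller of Lemma 6.1 has the chain structure. Choose

$$b_j=(2n)^{-1/2},\qquad\sum_{k\le l}c_k^2=\frac{2n}{2n-l}\quad(0\le l\le n).$$

Then $\|b\|=1$, $\|c\|=\sqrt2$, and $\|\Xi^{(l)}\|\le1$ for all $l$.

For $0\le l<n$, let $x^l$ be the normalized restriction of $b$ to the stages at least $l$. Its selected output has squared norm

$$\frac{2n-l}{2n-l-1}>1+\frac1{2n}\ge(1+\varepsilon)^2 .$$

Lemma 6.1 gives the claim. ∎

### C. Proof of Theorem 2.3 for the Band Structure

Let $h=\lfloor1/(6\sqrt\varepsilon)\rfloor-1\ge1$ and $\sigma=1/(12h+6)$. Number the binary words of length $h$, called leaves, by $0,\dots,2^h-1$ in lexicographic order. For a word $\omega$ of length at most $h$, let $\operatorname{first}(\omega)$ and $\operatorname{last}(\omega)$ be the least and greatest leaves that begin with $\omega$.

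Each node has one column $x_\omega$ for every such word, of stage $\operatorname{last}(\omega)$. The rows are the following linear forms.

- At each node, for every nonleaf $\omega$: the row $(x_\omega+x_{\omega0})/2$ of stage $\operatorname{first}(\omega0)$, and the row $(x_\omega+2x_{\omega1})/\sqrt{12}$ of stage $\operatorname{first}(\omega1)$.
- At node 2: the row $(x^{(1)}_\varnothing+x^{(2)}_\varnothing)/2$ of stage $0$. This row joins the two roots and is the only coupling, so we may take $\|b\|=1$ and $\|c\|=1/2$.
- At node 1 for every even leaf $l$, and at node 2 for every odd leaf $l$: the *end row* $\sqrt{1/2+\sigma}\,x_l$ of stage $l$.

At one node, keep the rows of stage at most $l$ and the columns of stage at least $l$. The only columns that appear in these rows lie on the path from the root to leaf $l$. Let $x$ and $x'$ be consecutive entries on this path. A step $\omega\to\omega0$ contributes

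$$\tfrac14(x+x')^2=\tfrac12(x^2+x'^2)-\tfrac14(x-x')^2$$

to the squared output norm. At a step $\omega\to\omega1$, the row for $\omega0$ is present but its column is not. The contribution is then

$$\tfrac14x^2+\tfrac1{12}(x+2x')^2=\tfrac12(x^2+x'^2)-\tfrac16(x-x')^2 .$$

The coupling row joins the paths at the two nodes into one path $x_0,\dots,x_{2h+1}$. In $\Xi^{(l)}$ exactly one end, say $x_{2h+1}$, has an end row. Hence

$$\sum_jx_j^2-\|\Xi^{(l)}x\|^2=\tfrac12x_0^2+\sum_{j=1}^{2h+1}\tau_j(x_j-x_{j-1})^2-\sigma x_{2h+1}^2,$$

where $\tau_j\in\{1/4,1/6\}$ and the middle coefficient is $1/4$. Since $2+\sum_j1/\tau_j\le12h+6$, the Cauchy–Schwarz inequality shows that the right side is nonnegative. Thus $\|\Xi^{(l)}\|\le1$ for all $l$, and Lemma 6.1 gives a band-structured controller with $\|\Phi\|\le1$.

Now let $l$ be even. Take $x$ equal to one on the path to leaf $l$ at node 1 and on the path to leaf $l+1$ at node 2, and zero elsewhere. This vector has the support required for criticality, and both of its ends have end rows. Its squared norm is $2h+2$, while its selected output has squared norm $2h+2+2\sigma$. So all $2^{h-1}$ even stages are $g$-critical, with

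$$g^2=1+\frac{\sigma}{h+1}>1+\frac1{12(h+1)^2}\ge(1+\varepsilon)^2 .$$

Lemma 6.1 gives $k_{12}(t)\ge r2^{h-1}\ge r2^{1/(6\sqrt\varepsilon)-3}$. ∎

## VII. CONCLUSION AND DISCUSSION

For stable networks of stable subsystems with bounded interaction gains, the communication needed for nearly optimal structured $\mathcal H_\infty$ control is set by the physical interfaces and the accuracy. The worst-case rate is $\Theta(r/\varepsilon)$ for chains and $r\exp(\Theta(\varepsilon^{-1/2}))$ for band structures of polynomial growth. In particular, no synthesis method whose links carry a fixed multiple of $r$ numbers can attain the structured optimum for all such plants.

Several limits of the results should be noted. The upper bounds count noiseless real numbers averaged over a period, and the schedules may contain bursts. They depend on network size through $\kappa$ whenever the interaction gains grow with $N$. We have not shown that LTI subcontrollers with a fixed number of wires attain the same rates, although the lower bounds apply to them. Also open are the sharp exponent for several $\mathcal H_\infty$ criteria, graphs of exponential growth, and the $\ell_1$, $\mathcal H_2$, and time-domain criteria of [1].

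## APPENDIX

### A. Proof of Lemma 3.2

The graph of $J_t$ is a subspace of $\mathcal W_t\oplus\mathcal U_t$ of dimension $\dim\mathcal W_t$ on which $F$ is negative definite. All maximal negative definite subspaces of $\mathcal W_t\oplus\mathcal U_t$ have the same dimension. Any smaller negative definite subspace can therefore be enlarged to dimension $\dim\mathcal W_t$. Inductively, we obtain nested negative definite subspaces $\mathcal N_t\subset\mathcal W_t\oplus\mathcal U_t$ with $\dim\mathcal N_t=\dim\mathcal W_t$.

Choose bases $(n_j)$ of $\mathcal N_n$ and $(x_j)$ of $\mathcal W$ whose initial segments span the $\mathcal N_t$ and the $\mathcal W_t$. Replace $n_j$ by $n_j+s(x_j,0)$. For small $s$ the span is still negative definite. For all but finitely many $s$, the projections of these vectors on $\mathcal W$ are independent. For such $s$ the span is the graph of a map $J$, and the initial segments show that $J\mathcal W_t\subset\mathcal U_t$. ∎

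### B. Proof of Lemma 5.1

*1) A weight.* Choose orthonormal bases of the two summands whose initial segments span the given subspaces. For a symmetric block diagonal $X$, let $\tilde X$ be the skew-symmetric matrix that agrees with $X$ above the diagonal. Then $X+\tilde X$ is triangular and $\|\tilde X\|_F\le\|X\|_F$. With $|\tilde X|=(\tilde X^T\tilde X)^{1/2}$, we have $\pm i\tilde X\le|\tilde X|$.

Write $[X]$ for the block diagonal part of $X$ with respect to the two summands. Note that $X\le2[X]$ for $X\ge0$. Following the iteration of [15], set

$$M_0=2\eta^{-2}[P']+c_0I,\qquad M_{j+1}=\tfrac14|\tilde M_j|+\tfrac1{64}[AM_jA],\qquad M=\sum_jM_j,$$

where $c_0>0$ is so small that $\|M_0\|_F\le3\eta^{-2}\sqrt n$. Each step at least halves the Frobenius norm. Hence $M>0$ and

$$\|M\|_F\le6\eta^{-2}\sqrt n,\qquad M\ge\eta^{-2}P',\qquad\pm i\tilde M\le4M,\qquad AMA\le128M.\tag{14}$$

For $n_c$ matrices $A$, average the last term of the recursion over them. The constant $128$ then becomes $128n_c$, which affects only (c).

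*2) A triangular operator.* Put

$$Y=M+\tilde M,\qquad Z=I+Y^{-1},\qquad S=\tfrac12(Z+Z^T).$$

By (14), $Y=M^{1/2}(I+B_0)M^{1/2}$ with $B_0$ skew-symmetric and $\|B_0\|\le4$. Using $(I+B_0)^{-1}=(I-B_0)(I-B_0^2)^{-1}$, we get

$$\tfrac1{17}(I+M^{-1})\le S\le I+M^{-1},\qquad Z=S^{1/2}(I+B)S^{1/2},$$

with $B$ skew-symmetric and $\|B\|\le4$. The spectrum of $Z$ lies in the open right half-plane. Its principal powers $Z^z$ are polynomials in $Z$, so they are triangular.

The last inequality in (14) is equivalent to $AM^{-1}A\le128M^{-1}$. Thus $ASA\le CS$, and $\|S^{\pm1/2}AS^{\mp1/2}\|\le C$. The three-lines theorem gives

$$\|S^{-z}AS^z\|\le C\qquad(|\operatorname{Re}z|\le1/2).\tag{15}$$

*3) Comparison of powers.* This step follows Kato [17]. For $t>0$ put $E_t=S^{1/2}(tI+S)^{-1/2}$ and $W_t=S^{1/2}(tI+S)^{-1}$. Then

$$(tI+Z)^{-1}-(tI+S)^{-1}=W_tB_tW_t,\qquad B_t=-B+BE_t(I+E_tBE_t)^{-1}E_tB.$$

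Since $\|E_t\|\le1$ and $E_tBE_t$ is skew-symmetric, $\|B_t\|\le20$.

For matrices $X$ and $X'$ with spectra in the open right half-plane,

$$X^{-z}-X'^{-z}=\frac{\sin\pi z}{\pi}\int_0^\infty t^{-z}\big[(tI+X)^{-1}-(tI+X')^{-1}\big]dt,\qquad|\operatorname{Re}z|<1.\tag{16}$$

This is the usual formula for $0<\operatorname{Re}z<1$, continued analytically. For $N(z)=Z^{-z}S^z$ it gives

$$N(z)-I=\frac{\sin\pi z}\pi\int_0^\infty W_tB_tW_t(S/t)^z\,dt .$$

Diagonalizing $S$ shows that

$$\int_0^\infty W_t^2(S/t)^{2\sigma}dt=\Big(\int_0^\infty\frac{t^{-2\sigma}}{(1+t)^2}dt\Big)I\le CI\qquad(|\sigma|\le1/4).$$

The Cauchy–Schwarz inequality, with $\sigma=0$ and $\sigma=\operatorname{Re}z$, yields $\|N(z)\|\le C$ for $|z|\le1/4$.

Let $\Gamma_\theta=Z^{-i\theta}$ for real $\theta$. Since $S^{i\theta}$ is unitary and the $\Gamma_\theta$ form a group,

$$\|\Gamma_\theta\|\le C\exp(C|\theta|).\tag{17}$$

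By (15), the analytic function

$$Z^{-z}A(Z^z)^T=N(z)\,S^{-z}AS^z\,N(-z)^T$$

is bounded by $C$ on $|z|\le1/4$. At $z=i\theta$ it equals $\Gamma_\theta A\Gamma_\theta^*$. Cauchy's estimates for $|\theta|\le1/8$, and (17) otherwise, give

$$\big\|\tfrac12\big(\Gamma_\theta A\Gamma_\theta^*+\Gamma_{-\theta}A\Gamma_{-\theta}^*\big)-A\big\|\le C\theta^2\exp(C|\theta|).\tag{18}$$

*4) The range of $P'$.* With $s=1+t$,

$$(tI+Z)^{-1}-s^{-1}I=-s^{-1}(I+sY)^{-1}.$$

If $x=P'x$ and $y=(I+sY)^{-1}x$, then (14) gives

$$\|y\|^2+s\eta^{-2}\|P'y\|^2\le\operatorname{Re}\langle x,y\rangle\le\|x\|\,\|P'y\|.$$

Hence $\|y\|\le\eta\|x\|/(2\sqrt s)$. The same holds with $Y^T$ in place of $Y$. By (16) with $X'=I$,

$$\|(\Gamma_\theta-I)P'\|,\ \|(\Gamma_\theta^*-I)P'\|\le\eta\exp(\pi|\theta|).\tag{19}$$

*5) Averaging.* Let $\Gamma=\Gamma_\theta$, where $\theta$ has the probability density

$$\psi(\theta)=c_d\Big(\frac{\sin d\theta}\theta\Big)^4\exp(-\theta^2).$$

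Integrating over $|\theta|\le1/d$ shows that $c_d\le C/d^3$. Also $\int\theta^{-2}\sin^4(d\theta)\,\mathrm d\theta\le\pi d$. For every fixed $c>0$ it follows that

$$\mathbb E\exp(c|\theta|)\le C_c,\qquad \mathbb E\,\theta^2\exp(c|\theta|)\le C_c/d^2.$$

The density is even, so $\bar\Gamma$ is real. Properties (a), (b), and (c) follow from (17), (19), and (18), respectively.

Finally, $\psi$ is entire and has Gaussian decay on horizontal strips. Shifting the line of integration gives

$$\bar\Gamma=Z^{-1}\int_{-\infty}^\infty\Gamma_\theta\,\psi(\theta-i)\,\mathrm d\theta .$$

Since $|\psi(\theta-i)|\le C\exp(4d-\theta^2)$, the integral has norm at most $C\exp(4d)$. Moreover $Z^{-1}=Y(I+Y)^{-1}$ and $\|(I+Y)^{-1}\|\le1$, so $\|Z^{-1}\|_F\le2\|M\|_F$. Together with (14), this proves (d). ∎
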